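# Off-Policy Learning Is No Harder Than Imitation: PAC-Bayesian Pessimism with a Prior over Subsets of the Log

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy learning (OPL) seeks a good policy from costs logged under another policy. Its guarantees rest on pessimism, with a penalty derived from a fixed prior or from the capacity of a policy class. Such penalties can be vacuous for policies that are easy to learn from demonstrations. We show that ease of imitation is enough. Any imitation algorithm can be turned into a pessimistic learner that competes with every policy whose importance weights are at most $C$. Up to a parametric term, its suboptimality is bounded by a weighted average of the imitator's errors on that policy over the first $n/(C\log n)$ demonstrations. There is no assumption on the costs beyond boundedness, and no further dependence on the number of actions or on the horizon. This removes the factor $1/\varepsilon^2$ lost by enumeration-based reductions. Conversely, for every class with bounded weights, a matching functional of the best learning curve determines the root-$n$ constant of the minimax suboptimality up to absolute constants.

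## 1 Introduction

In an offline contextual bandit, a learner holds a log of contexts, actions and costs, and must return a policy with low risk. The usual method estimates the risk by importance weighting, regularizes the importance weights (IWs) to control the variance, and adds a penalty taken from a generalization bound. This is the principle of pessimism.

Aouali et al. (2024) placed the common IW regularizations under one PAC-Bayes bound. Their experiments suggest that the learning principle matters more than the regularization, and they note the difficulty of deriving data-independent suboptimality guarantees. For particular regularizers, Gabbianelli et al. (2024) and Sakhi et al. (2024) obtain such guarantees in terms of the divergence to a prior. The prior remains a free choice, however. These results therefore leave open which policies one can compete with, and how much data this takes.

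There is a natural benchmark. If someone knew the best policy $\pi$ and demonstrated it, we could fit the demonstrations by supervised learning. A log looks much less useful, since its actions are not those of $\pi$ and its costs are noisy and unstructured. We prove that it is essentially as useful, at an exchange rate set by coverage.

Take any imitation algorithm, and let $\tau_t(\pi)$ be its expected total variation error after $t-1$ demonstrations of $\pi$. We construct one learner such that, for every $\pi$ with IWs at most $C$,
$$
\mathbb E R(\hat\pi)-R(\pi)\le \frac{80}{\sqrt m}\Big(3+\sum_{t\le m}\frac{\tau_t(\pi)}{\sqrt t}\Big),\qquad m\asymp\frac{n}{C\log n}. \tag{1}
$$
The learner sees no demonstrations and is given no policy class. The imitator only has to work for this particular $\pi$ under the actual context distribution. We also give versions without overlap, and show that the reduction is tight for every class with bounded weights.

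Section 2 gives the setting and Section 3 reviews earlier learning principles. Section 4 presents our bounds, and Section 5 proves their tightness. Full proofs are in Appendix B.

## 2 Background

### 2.1 Offline Contextual Bandits

A context $x\sim\nu$ is drawn from an unknown distribution, and an action $a\in[K]$ is drawn from a known logging policy $\pi_0(\cdot|x)$. We write $z=(x,a)$ and denote its law by $\mu$. The cost $c\in[-1,0]$ has an arbitrary conditional law given $z$. The risk of a policy is $R(\pi)=\mathbb E_{x\sim\nu,\,a\sim\pi(\cdot|x)}[c]$.

The learner observes an i.i.d. log $S=(z_i,c_i)_{i\le n}$. It also uses two samples $U$ and $U'$, each made of $N$ draws from $\mu$ without costs. The three samples are independent. A log of size $3n$ supplies all of them with $N=n$.

### 2.2 Regularized Importance Weighting

The IWs of a policy are $w_\pi=\pi/\pi_0$, and its clipped IWs are $\hat w_\pi=\min(w_\pi,C)$ for a threshold $C\ge1$. We call $\pi$ *$C$-covered* if $\pi\le C\pi_0$. Since costs lie in $[-1,0]$,
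$$
R(\pi)\le \mathbb E_\mu[\hat w_\pi c]\le R(\pi)+B_C(\pi),\qquad B_C(\pi)=\mathbb E_x\sum_a\big(\pi(a|x)-C\pi_0(a|x)\big)_+ . \tag{2}
$$
The bias $B_C(\pi)$ vanishes for $C$-covered policies. We write $C_2(\pi)=\mathbb E_x\sum_a\pi(a|x)^2/\pi_0(a|x)$ for the second moment of the IWs.

### 2.3 Imitation

Divergences between policies are those between the laws they induce on $z$. We use the Kullback–Leibler divergence $\mathrm{KL}$, the total variation $\mathrm{TV}$, and $\mathrm H^2(\pi,p)=\mathbb E_x\sum_a(\sqrt{\pi}-\sqrt p)^2$. All three are convex in each argument, and $\mathrm{TV}^2\le \mathrm H^2\le\min(2\,\mathrm{TV},\mathrm{KL})$. Moreover (Birgé and Massart, 1998, Lemma 5),
$$
\pi\le Mp\quad\Longrightarrow\quad \mathrm{KL}(\pi\|p)\le(2+\log M)\,\mathrm H^2(\pi,p). \tag{3}
$$

An *imitator* is any measurable map $\mathsf A$ from finite sequences of pairs to policies. A randomized imitator can be replaced by its average output, which only reduces its errors. For i.i.d. demonstrations $D_1,D_2,\dots$ from $\nu\otimes\pi$, let $p_t^*=\mathsf A(D_1,\dots,D_{t-1})$. The *learning curves* of $\mathsf A$ at $\pi$ are
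$$
e_t=\mathbb E\,\mathrm{KL}(\pi\|p_t^*),\qquad h_t=\mathbb E\,\mathrm H^2(\pi,p_t^*),\qquad \tau_t=\mathbb E\,\mathrm{TV}(\pi,p_t^*).
$$
Here $e_t$ is the excess log-loss. The curve $\tau_t$ is the relevant one for control, because $\mathrm{TV}(\pi,p)$ is the largest value of $R(p)-R(\pi)$ over all cost distributions. For a nonnegative sequence $u$, define
$$
I_m(u)=\sum_{t\le m}\frac{u_t}{\sqrt t}.
$$

## 3 Pessimistic Learning Principles

We group earlier guarantees by how they measure complexity. Appendix A credits the techniques we use.

**The Use of Fixed Priors.** PAC-Bayes analyses charge the divergence from a posterior to a prior over parameters (London and Sandler, 2019; Sakhi et al., 2023, 2024; Aouali et al., 2023, 2024; Gabbianelli et al., 2024; Haddouche and Sakhi, 2026). A prior that is independent of the data distribution cannot explain even the learnability of thresholds (Livni and Moran, 2020). Also, when policies are written as mixtures of deterministic ones, the variance term is built from $\sum_a\pi/\pi_0$. For a logging policy with full support, this equals $K$ already at $\pi=\pi_0$.

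**The Use of Uniform Convergence.** Other bounds use covering numbers (Swaminathan and Joachims, 2015) or the Natarajan dimension (Jin et al., 2022). They need a class of small capacity. They say nothing about a training procedure that succeeds only on some targets, or only under some context distributions.

**The Use of Enumeration.** Hopkins et al. (2022) reduce agnostic to realizable learning by running a learner on all labelings of a sample and validating the outputs. Ben-David et al. (2023) handle additive contamination in density estimation by running a learner on subsets of the sample. These are the closest earlier results.

Their method applies to OPL as follows. Among $O(Cm)$ logged pairs, some subset is distributed as $m$ demonstrations of a given $C$-covered policy. There are $(eC)^{O(m)}$ candidate subsets, so choosing among them to accuracy $\varepsilon$ takes $O(Cm\log(eC)/\varepsilon^2)$ rounds. Since $m$ itself grows with $1/\varepsilon$, the accuracy is paid for twice.

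**Our Approach.** We put a prior on subsets of the log, in which the imitator predicts which pairs will be selected next. The divergence paid for a policy is then the area under its learning curve. Chaining along that curve, with a separate regularization for each increment of the IWs, gives (1).

## 4 Theoretical Analysis

### 4.1 A Prior over Subsets of the Log

Fix an imitator $\mathsf A$ and $m=2^J$ with $J\ge1$. A hypothesis is a sequence of policies $\theta=(p_1,\dots,p_m)$ with $p_1=\mathsf A(\varnothing)$. For $0\le j\le J$ and a distribution $\mathbb Q$ over hypotheses, set
$$
\bar p_j=2^{-j}\sum_{t\le2^j}p_t,\qquad \pi_{\mathbb Q}=\mathbb E_{\theta\sim\mathbb Q}[\bar p_J].
$$
Given a prior $\mathbb P$, let $\mathrm{KL}_j(\mathbb Q)$ be the divergence between the laws of $(p_1,\dots,p_{2^j})$ under $\mathbb Q$ and under $\mathbb P$.

The **filtering prior** is the law of the following procedure, given $U$.

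1. Scan $U$ in order, starting with no accepted pairs.
2. When $t-1$ pairs have been accepted, let $p_t$ be the output of $\mathsf A$ on them. Accept the next pair $z$ with probability $\hat w_{p_t}(z)/(2C)$.
3. Stop once $p_m$ is defined. If $U$ runs out first, set the remaining policies equal to $p_1$.

This prior has finite support and uses no costs.

### 4.2 Generalization Bounds for OPL

Fix $\beta\ge1$. For $1\le j\le J$, define
$$
\Delta_j=\hat w_{\bar p_j}-\hat w_{\bar p_{j-1}},\qquad \lambda_j=\frac\beta8\sqrt{\frac{2^j}{Cn}} .
$$
With $\varphi(u)=\max(-1,\min(1,u))$, let
$$
\hat R_j(\theta)=\frac1{n\lambda_j}\sum_{i=1}^n\varphi\big(\lambda_j\Delta_j(z_i)c_i\big),\qquad 
\hat V_j(\theta)=\frac1N\sum_{z\in U'}\Delta_j(z)^2,
$$
$$
\mathcal L(\mathbb Q)=\sum_{j=1}^J\Big\{\mathbb E_{\theta\sim\mathbb Q}\big[\hat R_j+2\lambda_j\hat V_j\big]+\frac{\mathrm{KL}_j(\mathbb Q)}{n\lambda_j}\Big\}.
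$$

**Theorem 1.** *Let $N\ge8\beta^2Cm$, and let $\mathbb P$ be a finitely supported prior that depends on the data only through $U$. Put $r_0=\mathbb E_\mu[\hat w_{p_1}c]$. With probability at least $1-\delta$, simultaneously for all $\mathbb Q$,*
$$
R(\pi_{\mathbb Q})\le r_0+\mathcal L(\mathbb Q)+\sum_{j=1}^J\frac{\log(2^j/\delta)}{n\lambda_j}.
$$
*Moreover, every data-dependent $\hat{\mathbb Q}$ satisfies $\mathbb E R(\pi_{\hat{\mathbb Q}})\le r_0+\mathbb E\mathcal L(\hat{\mathbb Q})$.*

The functional $\mathcal L$ is fully empirical. The constant $r_0$ concerns one fixed policy and does not affect the choice of $\mathbb Q$.

### 4.3 Pessimistic Learning Principles

**Bound Optimization.** Theorem 1 suggests returning
$$
\hat\pi=\pi_{\hat{\mathbb Q}},\qquad \hat{\mathbb Q}=\operatorname*{argmin}_{\mathbb Q}\mathcal L(\mathbb Q). \tag{4}
$$
The objective is continuous and strictly convex on the simplex over the support of $\mathbb P$, so the minimizer exists and is unique. The next theorem is our main result.

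**Theorem 2.** *Let $N\ge8\beta^2Cm$, and use (4) with the filtering prior of any imitator. For every $C$-covered policy $\pi$, with learning curves $e,h,\tau$,*
$$
\mathbb E R(\hat\pi)-R(\pi)\le55\sqrt{\frac Cn}\Big(\beta I_m(h)+\frac{I_m(e)}\beta\Big)+\frac2m\sum_{t\le m}\tau_t . \tag{5}
$$

Mixing a little of $\pi_0$ into the imitator's outputs removes the need for a log-loss guarantee.

**Corollary 3.** *Let $m\ge2$ be the largest power of two not exceeding $n/(8C(2+\log n))$. For every imitator, there is a learner that uses a log of size $3n$ and satisfies (1) for every $C$-covered $\pi$.*

The learner does not know the learning curve. If $\tau_t\le(d/t)^\gamma$ with $d\ge1$ and $\gamma<1/2$, its suboptimality is $O_\gamma((d/m)^\gamma)$. This is the imitator's own guarantee with $m$ demonstrations. If $\gamma=1/2$, accuracy $\varepsilon$ takes $\tilde O(Cd/\varepsilon^2)$ rounds, whereas enumeration gives $\tilde O(Cd/\varepsilon^4)$.

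For fast learning curves, all logarithms of $n$ disappear.

**Corollary 4.** *For every imitator and $d\ge1$, there is a learner that uses a log of size $3n$ and satisfies*
$$
\mathbb E R(\hat\pi)-R(\pi)\le\kappa\sqrt{\frac{d\,C\log(eC)}n}
$$
*for every $C$-covered $\pi$ with $h_t\le d/t$ for all $t$. The constant $\kappa$ is absolute.*

**Classification.** Binary classification is the case $K=C=2$, with uniform logging and cost $-\mathbb 1\{a=y\}$. Suppose an algorithm has expected error at most $d/t$ on noiseless labels from a classifier $f$ under the marginal $\nu$. Corollary 4 gives a randomized classifier with excess error $O(\sqrt{d/n})$ over $f$ for arbitrary labels. No VC assumption or knowledge of $\nu$ is needed. Without a bound on the growth function, enumerating labelings gives the sample size $d/\varepsilon^3$, while we obtain the optimal $d/\varepsilon^2$.

**Sequential decisions.** The proofs of Theorems 1 and 2 and their corollaries use only the laws of $z$ and their densities with respect to $\mu$. They therefore hold unchanged when $z$ is a trajectory in an unknown, possibly partially observed environment, with total cost in $[-1,0]$. The IWs are then products of action probability ratios, and a mixture draws one policy at the start of each episode. No simulator is needed, and the horizon enters only through $C$ and the learning curves.

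**Learning without overlap.** In a contextual bandit we can also generate actions instead of filtering them. Let $x'_1,x'_2,\dots$ be the contexts in $U$. The **rollout prior** sets $p_t=\mathsf A((x'_s,b_s)_{s<t})$ and draws $b_t\sim p_t(\cdot|x'_t)$.

**Theorem 5.** *With the rollout prior, the following statements hold for every policy $\pi$.*

*(a) If $N\ge8\beta^2Cm$, the learner (4) satisfies (5) with the additional term $B_C(\pi)$.*

*(b) Let $m\le N$ be any positive integer, let $\lambda>0$, and put $\bar p=\frac1m\sum_{t\le m}p_t$. Define $\hat{\mathbb Q}(\theta)\propto\mathbb P(\theta)\prod_{i\le n}(1-\lambda w_{\bar p}(z_i)c_i)$ and $\hat\pi=\mathbb E_{\hat{\mathbb Q}}[\bar p]$. With $L_m=\sum_{t\le m}e_t$,*
$$
\mathbb E R(\hat\pi)-R(\pi)\le\mathbb E_{x\sim\nu,\,a\sim\pi}\min\Big(1,\frac{\lambda w_\pi}2\Big)+\frac{L_m}{n\lambda}+\sqrt{\frac{L_m}{2m}},
$$
*where $w_\pi=\infty$ on unsupported actions.*

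For $m=n$ and a tuned $\lambda$, part (b) gives $3\sqrt{C_2(\pi)L_n/n}$. This bound involves the true second moment of the IWs, and its complexity term is the imitator's cumulative excess log-loss.

**Limitations.** These results are statistical, and the objective (4) ranges over exponentially many hypotheses. A generally efficient version would learn halfspaces agnostically, which is believed to be intractable (Daniely, 2016). Also, the suboptimality bounds hold in expectation, and $C$ is an input.

### 4.4 Sketch of Proof for the Main Result

We evaluate $\mathcal L$ at the posterior that accepts each pair with probability $w_\pi/(2C)$. This is rejection sampling, so the accepted pairs are demonstrations of $\pi$.

At stage $t$, each acceptance decision costs at most $e_t/C$ in divergence, and the stage lasts $2C$ steps on average. Thus $\mathrm{KL}_j$ is at most of order $\sum_{t\le2^j}e_t$. Both $\bar p_j$ and $\bar p_{j-1}$ are close to $\pi$, so the second moment of $\Delta_j$ is at most of order $C2^{-j}\sum_{t\le2^j}h_t$. Our choice of $\lambda_j$ gives both sums a weight proportional to $2^{-j/2}$, and summing over $j$ produces $I_m$.

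## 5 Tightness of the Bound

For a deterministic $\pi$, a converse is elementary. A demonstration $(x,\pi(x))$ lets us simulate a logged round with cost $-\mathbb 1\{a=\pi(x)\}$, and suboptimality then equals imitation error. For stochastic policies, we show that the functional $I$ in Theorem 2 is the right one for every class.

Fix $\nu$, $\pi_0$ and any class $\Pi$ of $C$-covered policies. Define the minimax suboptimality
$$
M_n=\inf_{\hat\pi}\ \sup_{\text{costs}}\Big\{\mathbb E R(\hat\pi)-\inf_{\pi\in\Pi}R(\pi)\Big\},
$$
where learners know $\nu$, observe $n$ rounds, and return countable mixtures of $\Pi$.

For $\alpha\in(0,1/2]$, let $\pi^\alpha=\alpha\pi+(1-\alpha)\pi_0$. Demonstrations of this diluted policy can be generated from demonstrations of $\pi$. Define
$$
\mathcal I_\alpha=\inf_{\mathsf A}\ \sup_{\pi\in\Pi}\ \sum_{t\ge1}\frac{e_t(\pi^\alpha)}{\sqrt t},
$$
where imitators return countable mixtures of the diluted policies.

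**Theorem 6.** *There is an absolute constant $\kappa'>0$ such that, for all $\nu,\pi_0,\Pi$ and $\alpha$ as above,*
$$
\kappa'\,\frac{\mathcal I_\alpha}\alpha\le\liminf_{n\to\infty}\sqrt n\,M_n\le\sup_n\sqrt n\,M_n\le110\sqrt{1+\alpha C}\;\frac{\mathcal I_\alpha}\alpha .
$$

Taking $\alpha=1/2$, a class is learnable off-policy at the root-$n$ rate if and only if $\mathcal I_{1/2}<\infty$. Taking $\alpha=1/(2C)$, the two sides agree up to an absolute constant.

The dependence on coverage in Corollary 4 is also optimal, even among learners that may return any policy.

**Proposition 7.** *For integers $d\ge1$, $C\ge4$ and $n\ge dC\log C$, there is a class of $C$-covered policies that one imitator learns with $h_t\le2d/t$, and against which every learner has worst-case expected suboptimality at least $\frac1{16}\sqrt{dC\log C/n}$.*

## 6 Conclusion

A policy that can be learned from demonstrations can be matched from logged costs, at an exchange rate governed by its coverage. The imitator supplies the PAC-Bayes prior, and its learning curve supplies the complexity term.

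Two questions remain. Our converse assumes a known context distribution, diluted demonstrations and learners that return mixtures of the class, and it would be useful to remove these restrictions. It is also open which imitators allow the objective (4) to be approximated efficiently.

## A Extended Related Work

**Offline learning and imitation.** Rashidinejad et al. (2021) interpolate between the two problems in tabular models, and Foster et al. (2024) analyze imitation through the Hellinger distance between trajectory laws. When $\nu$ is known and a whole class is learnable, metric entropy already links learning curves to covers (Yang and Barron, 1999). Theorem 2 needs neither assumption.

**Priors from algorithms.** PAC-Bayes priors over subsamples appear in Laviolette and Marchand (2007). Describing a target through a learner's errors underlies prequential coding (Dawid, 1984) and the online reduction of Ben-David et al. (2009). Running a predictor on its own samples is the predictive resampling of Fong et al. (2023).

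**Chaining.** Chained PAC-Bayes bounds are due to Audibert and Bousquet (2007), and multilevel entropic objectives to Asadi and Abbe (2020). Bartl and Mendelson (2025) chain robust estimates of increments. Theorem 1 adapts these ideas. The link between Gaussian width and integrated information or estimation error, which lies behind Theorem 6, is developed by Liu (2025) and Zadik (2026). Theorem 5(b) uses the logarithmic smoothing estimator of Sakhi et al. (2024).

## B Missing Proofs and Results

We use the Donsker–Varadhan inequality
$$
\mathbb E_{\mathbb Q}F\le D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^F,
$$
with equality when $\mathbb Q\propto e^F\mathbb P$. We also use
$$
e^{-\varphi(u)}\le1-u+u^2,\qquad \varphi(u)\le u+u^2/4\qquad(u\in\mathbb R). \tag{6}
$$
Both inequalities in (6) follow by checking the ranges $u<-1$, $|u|\le1$ and $u>1$.

### B.1 Proof of Theorem 1

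Condition on $U$. For a fixed $\theta$, put $r_j=\mathbb E_\mu[\Delta_jc]$ and $v_j=\mathbb E_\mu[\Delta_j^2]$. By (6),
$$
\mathbb E\,e^{n\lambda_j(r_j-\hat R_j)}\le e^{n\lambda_jr_j}(1-\lambda_jr_j+\lambda_j^2v_j)^n\le e^{n\lambda_j^2v_j}.
$$
Since $|\Delta_j|\le C$, the condition on $N$ gives $2n\lambda_j^2\Delta_j^2/N\le1$. Using $e^{-y}\le1-y/2$ on $[0,1]$,
$$
\mathbb E\,e^{-2n\lambda_j^2\hat V_j}\le(1-n\lambda_j^2v_j/N)^N\le e^{-n\lambda_j^2v_j}.
$$
The samples $S$ and $U'$ are independent, so
$$
Z_j=\mathbb E_{\theta\sim\mathbb P}\exp\big(n\lambda_j(r_j-\hat R_j-2\lambda_j\hat V_j)\big)
$$
satisfies $\mathbb EZ_j\le1$. The exponent depends on $\theta$ only through $(p_1,\dots,p_{2^j})$. Hence, for every $\mathbb Q$,
$$
\mathbb E_{\mathbb Q}[r_j]\le\mathbb E_{\mathbb Q}[\hat R_j+2\lambda_j\hat V_j]+\frac{\mathrm{KL}_j(\mathbb Q)+\log Z_j}{n\lambda_j}.
$$
By (2) and telescoping, $R(\bar p_J)\le\mathbb E_\mu[\hat w_{\bar p_J}c]=r_0+\sum_{j=1}^Jr_j$. Therefore
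$$
R(\pi_{\mathbb Q})\le r_0+\mathcal L(\mathbb Q)+\sum_{j=1}^J\frac{\log Z_j}{n\lambda_j}\qquad\text{for all }\mathbb Q.
$$
Markov's inequality at levels $\delta2^{-j}$ gives the first claim. The second follows from $\mathbb E\log Z_j\le0$. ∎

### B.2 A Comparison Lemma

**Lemma 8.** *In the setting of Theorem 1, fix a policy $\pi$. Suppose that a posterior $\mathbb Q^*$ depends on the data only through $U$ and satisfies, for $0\le j\le J$,*
$$
\mathbb E\,\mathrm{KL}_j(\mathbb Q^*)\le2\sum_{t\le2^j}e_t,\qquad 
\mathbb E\,\mathrm H^2(\pi,\bar p_j)\le\frac2{2^j}\sum_{t\le2^j}h_t,\qquad 
\mathbb E\,\mathrm{TV}(\pi,\bar p_J)\le\frac2m\sum_{t\le m}\tau_t, \tag{7}
$$
*where the expectations are over $U$ and $\theta\sim\mathbb Q^*$. Then the learner (4) satisfies (5) with the additional term $B_C(\pi)$.*

*Proof.* Theorem 1 and the optimality of $\hat{\mathbb Q}$ give $\mathbb ER(\hat\pi)\le r_0+\mathbb E\mathcal L(\mathbb Q^*)$. Given $U$ and $\theta$, the mean of $\hat R_j+2\lambda_j\hat V_j$ is at most $r_j+\frac94\lambda_jv_j$ by (6). Thus
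$$
\mathbb ER(\hat\pi)\le\mathbb E\,\mathbb E_\mu[\hat w_{\bar p_J}c]+\sum_{j=1}^J\Big(\frac94\lambda_j\mathbb Ev_j+\frac{\mathbb E\,\mathrm{KL}_j(\mathbb Q^*)}{n\lambda_j}\Big). \tag{8}
$$
For the first term, $c\in[-1,0]$ and (2) give
$$
\mathbb E_\mu[\hat w_{\bar p_J}c]\le\mathbb E_\mu[\hat w_\pi c]+\mathbb E_\mu(w_\pi-w_{\bar p_J})_+\le R(\pi)+B_C(\pi)+\mathrm{TV}(\pi,\bar p_J).
$$

Next, $|\min(u,C)-\min(v,C)|\le2\sqrt C\,|\sqrt u-\sqrt v|$ for $u,v\ge0$. Hence $\mathbb E_\mu(\hat w_p-\hat w_\pi)^2\le4C\,\mathrm H^2(\pi,p)$ for every $p$, and
$$
\mathbb Ev_j\le8C\,\mathbb E\big[\mathrm H^2(\pi,\bar p_j)+\mathrm H^2(\pi,\bar p_{j-1})\big]\le48\,C\,2^{-j}\sum_{t\le2^j}h_t.
$$
The sum in (8) is therefore at most
$$
\sqrt{\frac Cn}\sum_{j=1}^J2^{-j/2}\sum_{t\le2^j}\Big(13.5\,\beta h_t+\frac{16\,e_t}\beta\Big).
$$
Exchange the sums and use $\sum_{j:2^j\ge t}2^{-j/2}\le3.42/\sqrt t$. Since $16\times3.42<55$, the claim follows. ∎

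### B.3 Proof of Theorem 2

Let $\mathbb Q^*$ be the law of the filtering procedure with acceptance probability $w_\pi(z)/(2C)$. Since $B_C(\pi)=0$, it suffices to verify (7).

For the analysis, extend $U$ to an infinite i.i.d. sequence and keep accepting pairs with this rule. Because $\mathbb E_\mu w_\pi=1$, each pair is accepted with overall probability $1/(2C)$, and the accepted pairs $D_1,D_2,\dots$ are i.i.d. from $\nu\otimes\pi$. Put $p^*_t=\mathsf A(D_1,\dots,D_{t-1})$.

*Approximation.* The number $T$ of acceptances among the first $N$ pairs is binomial with mean $s\ge4m$. Chebyshev's inequality gives $\Pr(T<m)\le s/(s-m)^2\le1/m$. We have $p_t=p_t^*$ when $T\ge t-1$, and $p_t=p_1$ otherwise. Hence, for $t\le m$,
$$
\mathbb E\,\mathrm H^2(\pi,p_t)\le h_t+h_1/m.
$$
Summing over $t\le2^j\le m$ and using convexity gives the second inequality in (7). The same argument with $\mathrm{TV}$ gives the third.

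*Divergence.* Let $\psi(u,v)=u\log(u/v)-u+v$, and let $\mathrm{kl}$ be the divergence between Bernoulli laws. For $u,v\le1/2$,
$$
\mathrm{kl}(u,v)=\int_v^u\frac{u-s}{s(1-s)}\,ds\le2\int_v^u\frac{u-s}s\,ds=2\psi(u,v).
$$
The function $\psi$ is homogeneous of degree one, and $\psi(u,\cdot)$ increases on $[u,\infty)$. Since $w_\pi\le C$, we have $\psi(w_\pi,\hat w_p)\le\psi(w_\pi,w_p)$. So every policy $p$ satisfies
$$
\mathbb E_\mu\,\mathrm{kl}\Big(\frac{w_\pi}{2C},\frac{\hat w_p}{2C}\Big)\le\frac{\mathbb E_\mu\psi(w_\pi,w_p)}C=\frac{\mathrm{KL}(\pi\|p)-1+\mathbb E_\mu w_p}C\le\frac{\mathrm{KL}(\pi\|p)}C. \tag{9}
$$

Call *stage $t$* the steps that begin with exactly $t-1$ accepted pairs. In the infinite sequence, its length $G_t$ is geometric with mean $2C$ and independent of $p_t^*$.

Given $U$, the policies $p_1,\dots,p_{2^j}$ are determined by the decisions in stages $t<2^j$. By data processing and the chain rule, $\mathrm{KL}_j(\mathbb Q^*)$ is at most the $\mathbb Q^*$-expected sum of the Bernoulli divergences of these decisions. At each step, the stage and the current policy are determined by the past, while the next pair is a fresh draw from $\mu$. Averaging over $U$ and applying (9) gives
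$$
\mathbb E\,\mathrm{KL}_j(\mathbb Q^*)\le\sum_{t<2^j}\frac{\mathbb E\big[G_t\,\mathrm{KL}(\pi\|p^*_t)\big]}C=2\sum_{t<2^j}e_t.
$$
Lemma 8 completes the proof. ∎

### B.4 Proofs of Corollaries 3 and 4

Given $\eta_t\in(0,1]$, replace the imitator's output $p_t$ by $p_t'=(1-\eta_t)p_t+\eta_t\pi_0$. Every $C$-covered $\pi$ satisfies $\pi\le(C/\eta_t)p_t'$. By convexity and (3), the new curves obey
$$
\tau_t'\le\tau_t+\eta_t,\qquad h_t'\le\min(2\tau_t',\,h_t+2\eta_t),\qquad e_t'\le\big(2+\log(C/\eta_t)\big)h_t'.
$$
We apply Theorem 2 to the new imitator, with $N=n$ and with $m$ the largest power of two such that $8\beta^2Cm\le n$.

*Corollary 3.* Take $\eta_t=1/t$ and $\beta^2=2+\log n$. For $t\le m$ we have $Ct\le n$, so $e'_t\le\beta^2h'_t\le2\beta^2\tau'_t$. Also $\beta\sqrt{C/n}\le1/\sqrt{8m}$ and $\frac1m\sum_{t\le m}\tau_t'\le I_m(\tau')/\sqrt m$. The right side of (5) is therefore at most
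$$
\Big(\frac{220}{\sqrt8}+2\Big)\frac{I_m(\tau')}{\sqrt m}\le\frac{80}{\sqrt m}\big(3+I_m(\tau)\big),
$$
where we used $\sum_tt^{-3/2}<3$.

*Corollary 4.* Take $\eta_t=\min(1,d/t)$ and $\beta^2=2+\log C$. If $n<16\beta^2C$, the claim is trivial because suboptimality is at most one. Otherwise $m\ge2$ and $m>n/(16\beta^2C)$.

We have $h_t'\le3\eta_t$ and $\eta_t\log(1/\eta_t)\le2\eta_t^{3/4}$. Comparison with integrals gives $\sum_t\eta_t/\sqrt t\le4\sqrt d$ and $\sum_t\eta_t^{3/4}/\sqrt t\le6\sqrt d$. Hence
$$
I_m(h')\le12\sqrt d,\qquad I_m(e')\le(12\beta^2+36)\sqrt d.
$$
Finally, $\tau'_t\le\sqrt{3d/t}$, so the last term of (5) is at most $4\sqrt{3d/m}$. Each term of (5) is thus $O(\beta\sqrt{dC/n})$. ∎

### B.5 Proof of Theorem 5

Let $\mathbb Q^*$ draw $b_t\sim\pi(\cdot|x_t')$ independently. Then the pairs $(x'_t,b_t)$ are demonstrations of $\pi$. By data processing and the chain rule, the expected divergence between the laws of $(p_1,\dots,p_k)$ under $\mathbb Q^*$ and $\mathbb P$ is at most $\sum_{t<k}e_t$. Together with convexity this gives (7), and part (a) follows from Lemma 8.

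For part (b), write
$$
\hat R_\lambda(p)=-\frac1{n\lambda}\sum_{i=1}^n\log\big(1-\lambda w_p(z_i)c_i\big).
$$
We have $\mathbb E_\mu[1-\lambda w_pc]\le1-\lambda R(p)\le e^{-\lambda R(p)}$. Thus $Z=\mathbb E_{\mathbb P}\exp(n\lambda(R(\bar p)-\hat R_\lambda(\bar p)))$ has mean at most one. The posterior $\hat{\mathbb Q}$ minimizes $\mathbb E_{\mathbb Q}\hat R_\lambda(\bar p)+D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)/(n\lambda)$. Applying Donsker–Varadhan and comparing with $\mathbb Q^*$, we get
$$
\mathbb ER(\hat\pi)\le\mathbb E\,\mathbb E_{\mathbb Q^*}F(\bar p)+\frac{L_m}{n\lambda},\qquad F(p)=-\frac1\lambda\,\mathbb E_\mu\log(1+\lambda w_p|c|).
$$
The map $w\mapsto\lambda^{-1}\log(1+\lambda w|c|)$ is nondecreasing and $1$-Lipschitz, so $F(\bar p)\le F(\pi)+\mathrm{TV}(\pi,\bar p)$. By Pinsker's and Jensen's inequalities, the mean of the last term is at most $\sqrt{L_m/(2m)}$.

Finally, $y-\lambda^{-1}\log(1+\lambda y)\le y\min(1,\lambda y/2)$ for $y\ge0$. Apply this with $y=w_\pi|c|$ on supported actions, and bound $|c|$ by one on the others. This gives $F(\pi)-R(\pi)\le\mathbb E_{x\sim\nu,\,a\sim\pi}\min(1,\lambda w_\pi/2)$. ∎

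### B.6 Proof of Theorem 6

**Upper bound.** Take an imitator for which $I=\sup_\pi I_\infty(e(\pi^\alpha))$ is finite. The diluted policies are $(1+\alpha C)$-covered. Since $\nu$ is known, the learner can generate $U$ and $U'$ of any size.

Apply Theorem 2 with $\beta=1$ and threshold $1+\alpha C$. Its output has the form $\tilde\pi^\alpha$ for a mixture $\tilde\pi$ of $\Pi$. As $R$ is affine and $\tau_t^2\le h_t\le e_t$,
$$
\alpha\big(\mathbb ER(\tilde\pi)-R(\pi)\big)\le110\sqrt{\frac{1+\alpha C}n}\,I+2\sqrt{I/\sqrt m}\qquad\text{for all }\pi\in\Pi.
$$
Let $m\to\infty$ and take the infimum over imitators.

**Lower bound.** Let $W$ be the Gaussian width of $\{w_\pi:\pi\in\Pi\}\subset L^2(\mu)$, defined as the supremum of the widths of its finite subsets. We show that $\liminf_n\sqrt nM_n\ge W/7$ and that $\mathcal I_\alpha=O(\alpha W)$.

*Step 1.* Fix a finite $\Pi_0\subset\Pi$. Let $\phi=(\phi_1,\dots,\phi_k)$ be an orthonormal basis of the span of its weights. These functions are bounded. Put
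$$
v_p=\mathbb E_\mu[w_p\phi],\qquad \sigma(u)=\sup_{\pi\in\Pi}\langle u,v_\pi\rangle.
$$
The function $\sigma$ is Lipschitz and positively homogeneous. For $\xi\sim\mathcal N(0,I_k)$, the mean $\mathbb E\sigma(\xi)$ is at least the width of $\Pi_0$.

For $u\in\mathbb R^k$ and large $n$, consider costs in $\{-1,0\}$ with
$$
\Pr(c=-1\mid z)=\tfrac12\big(1+\langle u,\phi(z)\rangle/\sqrt n\big).
$$
A mixture $p$ of $\Pi$ then has suboptimality $(\sigma(u)-\langle u,v_p\rangle)/(2\sqrt n)$. With $y_i=-1-2c_i$, the likelihood ratio against $u=0$ is
$$
\Lambda_n(u)=\prod_{i\le n}\big(1+y_i\langle u,\phi(z_i)\rangle/\sqrt n\big).
$$
For a finitely supported prior $\Gamma$ on $u$, averaging over $\Gamma$ and changing measure gives
$$
2\sqrt nM_n\ge\int\sigma\,d\Gamma-\mathbb E_0\,\sigma\Big(\int u\,\Lambda_n(u)\,d\Gamma(u)\Big),
$$
where $\mathbb E_0$ is the expectation under $u=0$.

Under this law, a Taylor expansion and the central limit theorem show that the ratios converge jointly in distribution to $\Lambda(u)=e^{\langle u,\xi\rangle-|u|^2/2}$. They are uniformly integrable, because $\mathbb E_0\Lambda_n(u)^2\le e^{|u|^2}$. So the displayed inequality holds for $\liminf_n2\sqrt nM_n$ with $\Lambda$ in place of $\Lambda_n$.

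The map $u\mapsto u\Lambda(u)$ is continuous into $L^1$ and has norm $|u|$. Rounding a standard Gaussian vector toward zero on finer and larger finite grids, dominated convergence extends the inequality to $\Gamma=\mathcal N(0,I_k)$. For this prior, the second term equals $\mathbb E\sigma(\mathbb E[u\mid Y])$ with $Y=u+\xi$. Since $\mathbb E[u\mid Y]=Y/2\sim\mathcal N(0,I_k/2)$, we obtain
$$
\liminf_n2\sqrt nM_n\ge(1-2^{-1/2})\,\mathbb E\sigma(\xi).
$$
Taking the supremum over $\Pi_0$ gives $\liminf_n\sqrt nM_n\ge W/7$.

*Step 2.* We may assume $W<\infty$. The majorizing measure theorem (Talagrand, 1987) gives a countably supported probability measure $\mathfrak m$ on $\Pi$ and an absolute constant $\kappa_0$ such that, for all $\pi\in\Pi$,
$$
\int_0^\infty\sqrt{\ell_\pi(r)}\,dr\le\kappa_0W,\qquad \ell_\pi(r)=-\log\mathfrak m\{\pi':\|w_{\pi'}-w_\pi\|_{L^2(\mu)}\le r\}.
$$
Let $\mathsf A$ be the Bayes predictor over the diluted policies with prior $\mathfrak m$. Their weights are at least $1/2$, so bounding $\mathrm{KL}$ by the $\chi^2$ divergence gives
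$$
\mathrm{KL}(\pi^\alpha\|\pi'^\alpha)\le2\alpha^2\|w_\pi-w_{\pi'}\|_{L^2(\mu)}^2.
$$
The sum $\sum_{s\le t}e_s(\pi^\alpha)$ is the divergence from the law of $t$ demonstrations to the Bayes mixture. Restricting the mixture to a ball and using convexity,
$$
\sum_{s\le t}e_s(\pi^\alpha)\le\ell_\pi(r)+2\alpha^2r^2t\qquad\text{for all }r\ge0. \tag{10}
$$

For $j\ge0$, let $\rho_j$ be the smallest $r$ with $\ell_\pi(r)\le\alpha^22^jr^2$. It exists because $\ell_\pi$ is nonincreasing, right-continuous and eventually zero. Group the indices $t\in[2^j,2^{j+1})$ and apply (10) at $r=\rho_j$:
$$
\sum_{t\ge1}\frac{e_t(\pi^\alpha)}{\sqrt t}\le5\alpha^2\sum_{j\ge0}2^{j/2}\rho_j^2=10\alpha\int_0^\infty\sum_{j:\,\rho_j>r}\alpha2^{j/2}r\ dr.
$$
Whenever $\rho_j>r$, we have $\alpha2^{j/2}r<\sqrt{\ell_\pi(r)}$. The inner sum is geometric, so it is at most $3.42\sqrt{\ell_\pi(r)}$. Therefore $\mathcal I_\alpha\le35\kappa_0\alpha W$, which together with Step 1 proves the theorem. ∎

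### B.7 Proof of Proposition 7

Take $d$ equally likely contexts, $C$ actions, uniform logging, and the class of all deterministic policies. The imitator that memorizes its demonstrations has $\tau_t\le(1-1/d)^{t-1}\le d/t$, so $h_t\le2d/t$.

Draw $\pi^*$ uniformly from the class. Let costs lie in $\{-1,0\}$, with
$$
\Pr(c=-1\mid x,a)=\tfrac12+\epsilon\,\mathbb 1\{a=\pi^*(x)\},\qquad \epsilon=\tfrac14\sqrt{dC\log C/n}\le\tfrac14.
$$
Fix $x$ and condition on the other values of $\pi^*$. The divergence from the law of the log to the model with no advantage at $x$ is at most $4\epsilon^2n/(dC)=\frac14\log C$. By Fano's inequality, an action drawn from $\hat\pi(\cdot|x)$ equals $\pi^*(x)$ with probability at most
$$
\frac{\frac14\log C+\log2}{\log C}\le\frac34.
$$
Averaging over $x$, the expected suboptimality is at least $\epsilon/4$. ∎
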